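# A POWER SAVING FOR THE MINIMAL SMALLEST SINGULAR VALUE OF SUBFRAMES IN EVERY DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $N$ by $d$ matrix whose rows have norm at most $1$, with $d$ fixed and $N$ large. The pigeonhole principle gives a $d$ by $d$ submatrix with smallest singular value $O(1/N)$, which is the right order for $d=2$. We improve this to $O(N^{-10/9}(\log N)^{1/3})$ for every $d\geqslant4$, and to $O(N^{-2+\varepsilon})$ when $d$ is large in terms of $\varepsilon$. In particular, any $N$ points in the unit cube of $\mathbb R^3$ include four in a slab of width $N^{-10/9+o(1)}$, a power saving in the spatial Motzkin–Schmidt problem. For submatrices with three rows, in contrast, the pigeonhole exponent $1/(d-2)$ is asymptotically correct as $d\to\infty$. By duality we obtain bounds for frames of fixed redundancy under erasures.

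*Mathematics subject classification (2020):* 15A18, 42C15, 52C10.

*Keywords and phrases:* Singular values, frames, erasures, Motzkin–Schmidt problem.

## 1. Introduction

When some frame coefficients of a signal are lost, the stability of its recovery is governed by the smallest singular value of the surviving subframe (see, for example, [8], [9] and [14]). For a matrix $A$, let $A_S$ consist of the rows with indices in $S$. For an $s$ by $d$ matrix, let $\sigma_{\min}$ denote its $\min(s,d)$-th singular value. The best possible worst case is

$$\tau_s(N,d)=\max_A\ \min_{|S|=s}\sigma_{\min}(A_S),$$

where $A$ ranges over real $N$ by $d$ matrices with rows of norm at most $1$.

Liu [10], continuing work with Wang [11], showed that $\tau_n(n+1,n)=1/\sqrt n$ and $\tau_2(N,2)=\sqrt2\sin\frac{\pi}{2N}$, and found the extremal matrices. The underlying question is how fast these quantities decay in higher dimension or redundancy. Balan and Wang [1, Section 5] conjectured that $\tau_n(n+k,n)=O(n^{-k+1/2})$ for fixed $k$. By duality (Lemma 4.1) this amounts to $\tau_d(N,d)=O(N^{-(d-1)})$ for $d=k$, the order attained by Vandermonde matrices with equally spaced nodes. Projecting to $\mathbb R^2$ gives $\tau_d(N,d)=O(1/N)$. We know of no earlier upper bound with an exponent larger than $1$ in any fixed dimension. Much more is known for random matrices [13].

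For $d=3$ this is the strip problem of Motzkin and Schmidt [5, Section 11.2]. Beck [2] obtained the bound $o(1/N)$ for evenly spread planar sets, and a proof for all sets, due to Special, is reported in [4]. Bhowmick and Gottwald [4] constructed sets showing that $\tau_3(N,3)\geqslant N^{-3/2-o(1)}$, and asked whether $1/N$ can be improved by a power. Power savings are known for Heilbronn's problem (see [7] and [17]). They do not directly apply here, because a simplex of small volume need not have comparably small width.

Our main result is a power saving in every dimension $d\geqslant4$ (Theorem 2.5):

$$\tau_d(N,d)\leqslant C_d\,N^{-\alpha_d}(\log N)^{1/3},\qquad \alpha_d=\frac43-\frac{2}{3(\lfloor d/2\rfloor+1)}\geqslant\frac{10}9. \tag{1.1}$$

In sufficiently high fixed dimension the pigeonhole exponent can be almost doubled, even when a fixed number of extra rows is kept (Theorem 2.7):

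$$\tau_{d+j}(N,d)\leqslant C\,N^{-2+\varepsilon}\qquad\text{for } d\geqslant d_0(\varepsilon,j). \tag{1.2}$$

Both proofs use the same observation. A row that lies very close to the span of other rows determines a direction which short combinations of the remaining rows must avoid. These combinations are therefore confined to a small region, where a second use of the pigeonhole principle is more efficient. The use of a close pair to produce a large empty region goes back to Roth [12].

For subframes of three vectors we show, by a construction, that the pigeonhole exponent is asymptotically correct (Theorem 3.2). For $d\geqslant20$,

$$c_d\,N^{-1/(d-2\log_2d-11)}\leqslant\tau_3(N,d)\leqslant C_d\,N^{-1/(d-2)}. \tag{1.3}$$

The probabilistic construction (see [6]) gives only the exponent $2/(d-2)$.

We do not determine the exponent of $\tau_d(N,d)$. In particular, we do not decide whether it tends to infinity with $d$, or whether it exceeds $1$ for $d=3$.

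Section 2 contains the proofs of (1.1) and (1.2), and Section 3 the proof of (1.3). In Section 4 we apply them to frames of fixed redundancy and to point sets.

## 2. On the minimal smallest singular value of square subframes

For vectors $\mathbf a_i\in\mathbb R^d$, let $V_S$ be the span of those with $i\in S$, and put

$$\Delta_i(S)=\operatorname{dist}(\mathbf a_i,V_{S\setminus\{i\}})\qquad(i\in S).$$

If $|S|\leqslant d$, then

$$\Big\|\sum_{i\in S}c_i\mathbf a_i\Big\|\geqslant\sigma_{\min}(A_S)\max_i|c_i|, \tag{2.1}$$

so $\sigma_{\min}(A_S)\leqslant\Delta_i(S)$. Vectors in $\mathbb R^d$ are *in general position* if any $d$ of them are independent. By continuity, it suffices to prove upper bounds on $\tau_s$ for such vectors. The letters $c,C$ denote positive constants independent of $N$ and of the vectors, and $N$ is always large.

We begin with a monotonicity property.

**LEMMA 2.1.** *One has $\tau_{s+1}(N+1,d+1)\leqslant\tau_s(N,d)$.*

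*Proof.* We may assume that the last row $\mathbf a$ is nonzero. Project the other rows onto $\mathbf a^\perp$, and choose $s$ of the projections with smallest singular value at most $\tau=\tau_s(N,d)$. Let $S$ be their index set.

If $s\geqslant d$, there is a unit vector $v\perp\mathbf a$ with $\|A_Sv\|\leqslant\tau$, and appending the row $\mathbf a$ does not change this norm. If $s\leqslant d$, a combination of the rows in $S$ with unit coefficient vector lies within $\tau$ of $\mathbb R\mathbf a$. Subtracting the nearest multiple of $\mathbf a$ can only lengthen the coefficient vector. $\square$

The next lemma is the form of the pigeonhole principle that we need. It shortens many of the distances $\Delta_i$ at once.

**LEMMA 2.2.** *Let $K\geqslant1$ and $t\geqslant0$. Consider finitely many vectors $\mathbf a_i$ in a Euclidean space, any $2K$ of which are independent. Suppose that an orthogonal projection $\pi$ of rank $2K+t$ satisfies*

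$$\|y\|\leqslant D\|\pi y\|\qquad\text{whenever } y\in V_U,\ |U|\leqslant2K. \tag{2.2}$$

*Let $S,S'$ be independent, identically distributed sets of $K$ indices, and let $0<\eta\leqslant1$. Then, with probability at least $c\eta^{K+t}$,*

$$\begin{aligned}\Delta_i(S\cup S')&\leqslant CD\eta\,\Delta_i(S)&&\text{for all } i\in S\setminus S',\\ \Delta_i(S\cup S')&\leqslant CD\eta\,\Delta_i(S')&&\text{for all } i\in S'\setminus S.\end{aligned} \tag{2.3}$$

*The constants depend only on $K$ and $t$.*

*Proof.* The set $B_S=\{z\in V_S:\|\pi z\|\leqslant1\}$ is a $K$-dimensional ellipsoid containing the unit ball of $V_S$. Let $\phi_i(z)$ be the coefficient of $\mathbf a_i$ in $z\in V_S$. This functional has norm $1/\Delta_i(S)$, so its maximum on $B_S$ is at least $1/\Delta_i(S)$. If $c_K$ is small enough, the slab $|\phi_i|<c_K/\Delta_i(S)$ therefore contains at most the fraction $1/(2K)$ of $B_S$. Remove these $K$ slabs and call the remainder $B_S^*$. It has at least half the volume of $B_S$.

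Given $S,S'$, choose $Z\in B_S^*$ and $Z'\in B_{S'}^*$ independently and uniformly. Then $\pi Z$ and $\pi Z'$ are independent and identically distributed in a unit ball of dimension $2K+t$. Partition this ball into at most $C\eta^{-2K-t}$ sets of diameter at most $\eta$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\|\pi Z-\pi Z'\|\leqslant\eta)\geqslant c\eta^{2K+t}.$$

Conditionally on $S,S',Z'$, this event has probability at most $2\eta^K$, because $\pi Z$ is uniform on at least half of a $K$-dimensional unit ball. Hence, with probability at least $c\eta^{K+t}/2$, the pair $S,S'$ admits $z\in B_S^*$ and $z'\in B_{S'}^*$ with $\|\pi(z-z')\|\leqslant\eta$.

For such a pair, (2.2) gives $\|z-z'\|\leqslant D\eta$. If $i\in S\setminus S'$, the coefficient of $\mathbf a_i$ in $z-z'$ is $\phi_i(z)$. Thus

$$\Delta_i(S\cup S')\leqslant\frac{D\eta}{|\phi_i(z)|}\leqslant\frac{D\eta}{c_K}\,\Delta_i(S).$$

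The other case is symmetric. $\square$

A special case is the usual sphere-packing bound.

**LEMMA 2.3.** *Let $2\leqslant 2K\leqslant d$. Among any $N$ vectors in general position in the unit ball of $\mathbb R^d$, one lies within $CN^{-K/(d-K)}$ of the span of $2K-1$ others. In particular, $\tau_{2K}(N,d)\leqslant CN^{-K/(d-K)}$.*

*Proof.* Apply Lemma 2.2 with $\pi$ the identity, $D=1$, $t=d-2K$ and $S$ uniform. Take $\eta=CN^{-K/(d-K)}$, with $C$ so large that $c\eta^{K+t}>\binom NK^{-1}=\mathbb P(S=S')$. Then (2.3) holds for some $S\neq S'$. Since $\Delta_i(S)\leqslant1$ and $|S\cup S'|\leqslant2K$, the claim follows. $\square$

For $2K=d$ this again gives only $1/N$. The following lemma shows that one close pair improves the packing bound in $\mathbb R^4$.

**LEMMA 2.4.** *Consider $N\geqslant30$ vectors in the unit ball of $\mathbb R^4$. Suppose that $\delta>0$ and*

$$\Big\|\sum c_i\mathbf a_i\Big\|\geqslant\delta\max_i|c_i| \tag{2.4}$$

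*for every combination of at most four of them. If one of the vectors is at distance $\rho$ from the line spanned by another, then*

$$\delta^3\leqslant2^{21}\rho\,N^{-3}\log_2(6/\delta).$$

*Proof.* Call the two vectors $\mathbf b$ and $\mathbf a$. Choose orthonormal coordinates in which $\mathbf a=(a_1,0,0,0)$ and $\mathbf b=(b_1,\rho,0,0)$. By (2.4), $\delta\leqslant\rho\leqslant1$. Write $z=(z_1,z_2,\bar z)$ with $\bar z\in\mathbb R^2$.

Let $z$ lie in the span of two of the remaining vectors, and write $z=u\mathbf a+v\mathbf b+(0,0,\bar z)$. Then $(0,0,\bar z)$ is a combination of four of our vectors, so $|u|,|v|\leqslant\|\bar z\|/\delta$ by (2.4). Consequently

$$|z_2|\leqslant\frac\rho\delta\|\bar z\|,\qquad\|z\|\leqslant\frac3\delta\|\bar z\|. \tag{2.5}$$

The $N-2$ remaining vectors have nonzero projections $\bar{\mathbf a}_i$. Order the lines $\mathbb R\bar{\mathbf a}_i$ by their angle in $[0,\pi)$, and group them into $\lfloor(N-2)/2\rfloor$ disjoint consecutive pairs. Put $\eta=16/N$. Fewer than $\pi/\eta<N/5$ of the pairs have angular gap larger than $\eta$. We keep the others, of which there are at least $N/4$.

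Let $\{i,j\}$ be such a pair and let $\Pi=V_{\{i,j\}}$. For $z\in\Pi$, let $\phi(z)$ be the coefficient of $\mathbf a_j$. Since $\operatorname{dist}(\bar{\mathbf a}_j,\mathbb R\bar{\mathbf a}_i)\leqslant\eta$, the set

$$E=\{z\in\Pi:\|\bar z\|\leqslant\eta\}$$

contains a point $z$ with $\phi(z)=1$. Applying (2.4) to the corresponding $(0,0,\bar z)$ gives $\delta\leqslant\eta$.

By (2.5), $E$ is an ellipse. Both its semiaxes are at least $\eta$, and the longer one, $\ell$, is at most $3\eta/\delta$. The part of the unit disc where $|x_1|\geqslant1/2$ has area larger than $1$. Hence

$$E^*=\{z\in E:|\phi(z)|\geqslant1/2\}$$

has area at least $\ell\eta$. Let $F$ be the sum of $E^*$ and the open disc of radius $\delta/4$ in $\Pi^\perp$. Then

$$\operatorname{vol}F\geqslant\pi\ell\eta\delta^2/16.$$

By (2.4), the sets $E^*$ belonging to different pairs are at distance at least $\delta/2$. So the bodies $F$ are disjoint.

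Now consider the pairs with $L\leqslant\ell<2L$, where $L\geqslant\eta$. By (2.5) and the inequalities $\delta\leqslant\eta\leqslant\rho\eta/\delta$, their bodies lie in

$$\{z:\ |z_1|\leqslant4L,\ \ |z_2|\leqslant2\rho\eta/\delta,\ \ \|\bar z\|\leqslant2\eta\}.$$

This set has volume $128\pi L\rho\eta^3/\delta$, so there are at most $2^{11}\rho\eta^2/\delta^3$ such pairs. At most $\log_2(6/\delta)$ of the values $L=\eta,2\eta,4\eta,\dots$ occur. Therefore

$$N/4\leqslant2^{11}\rho\,(16/N)^2\,\delta^{-3}\log_2(6/\delta).\qquad\square$$

**THEOREM 2.5.** *For every fixed $d\geqslant4$,*

$$\tau_d(N,d)\leqslant C_d\,N^{-\alpha_d}(\log N)^{1/3},\qquad\alpha_d=\frac43-\frac2{3(\lfloor d/2\rfloor+1)}.$$

*In particular, $\alpha_4=10/9$, $\alpha_6=7/6$ and $\alpha_8=6/5$.*

*Proof.* By Lemma 2.1 we may assume that $d=2K+2$ with $K\geqslant1$. Let $\delta=\min_{|S|=d}\sigma_{\min}(A_S)$. There is nothing to prove if $\delta\leqslant N^{-2}$, so suppose that $\delta>N^{-2}$.

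By Lemma 2.3, some row is at distance $\rho\leqslant CN^{-K/(K+2)}$ from the span of $d-3$ others. Project onto the orthogonal complement of $d-4$ of these others. The remaining $N-d+4$ rows become vectors in the unit ball of $\mathbb R^4$. They satisfy (2.4) by (2.1), and one of them is at distance $\rho$ from the line spanned by another. Lemma 2.4 gives

$$\delta^3\leqslant CN^{-3-K/(K+2)}\log N,$$

and $1+\frac K{3(K+2)}=\alpha_d$. $\square$

To reach the exponent $2-\varepsilon$ we use many near dependencies at once. Call a number $\gamma\geqslant0$ *forced* if for every integer $t\geqslant1$ there is a dimension $d\geqslant t$ with the following property: for all large $N$, among any $N$ vectors in general position in the unit ball of $\mathbb R^d$, one lies within $N^{-\gamma}$ of the span of $d-t$ others.

Taking $d=t$ shows that $0$ is forced. Any nonnegative number below a forced number is also forced. Since $t$ dimensions are left unused, the property can be applied repeatedly. Successive projections of this kind were used for Heilbronn's problem in [17].

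**LEMMA 2.6.** *Let $\gamma$ be forced, $m\geqslant1$ and $j\geqslant0$. There is $d\geqslant m$ such that any $N$ vectors in general position in the unit ball of $\mathbb R^d$, with $N$ large, admit disjoint index sets $T,P$ with*

$$|T|=d-m,\qquad|P|=j,\qquad\operatorname{dist}(\mathbf a_p,V_T)\leqslant CN^{-\gamma}\quad(p\in P).$$

*Proof.* For $j=0$ take $d=m$. Suppose that $d'$ works for $j$, and let $d$ be given by the definition of a forced number with $t=d'$. Then some $\mathbf a_p$ lies within $N^{-\gamma}$ of $V_{T'}$, where $|T'|=d-d'$ and $p\notin T'$.

Project the vectors with indices outside $T'\cup\{p\}$ onto $V_{T'}^\perp$. They are in general position in a unit ball of dimension $d'$, so the induction hypothesis gives sets $T,P$. Then $T\cup T'$ and $P\cup\{p\}$ work for $j+1$. $\square$

**THEOREM 2.7.** *For every $\varepsilon\in(0,1)$ and every integer $j\geqslant0$ there is $d_0(\varepsilon,j)$ such that, for each fixed $d\geqslant d_0(\varepsilon,j)$,*

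$$\tau_{d+j}(N,d)\leqslant CN^{-2+\varepsilon}.$$

*Proof.* It suffices to show that $2-\varepsilon$ is forced. Indeed, Lemma 2.6 with $m=1$ and $|P|=j+1$ then gives a dimension $d_0$ in which $d_0+j$ rows lie within $CN^{-2+\varepsilon}$ of a hyperplane. Testing on its unit normal proves the bound for $d_0$, and Lemma 2.1 extends it to larger $d$.

Suppose, for a contradiction, that the supremum $\gamma^*$ of the forced numbers is less than $2$.

*Step 1: parameters.* Choose $q\in(1/2,1]$ with $q\gamma^*<1$, and then $\lambda>0$ with $q\gamma^*+4\lambda\leqslant1$. Put

$$\beta=q-\tfrac12,\qquad\mu=\beta\lambda/4.$$

Choose a forced $\gamma$ with $\gamma+\mu>\gamma^*$, and put $\kappa=q(\gamma+\mu)$. Then $\kappa\leqslant1-3\lambda$.

Since $\gamma+\mu$ is not forced, there is $t$ with the following property. For every $d\geqslant t$ and for arbitrarily large $N$, there are $N$ vectors in general position in the unit ball of $\mathbb R^d$, each at distance more than $N^{-\gamma-\mu}$ from the span of any $d-t$ others. Set

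$$K_0=\lceil4t/\beta\rceil,\qquad R=\lceil4/(\beta\lambda)\rceil,\qquad m=2^RK_0+t.$$

Take such vectors in the dimension $d$ that Lemma 2.6 provides for $\gamma$, $m$ and $|P|=m$. Let $T,P$ be as in that lemma, and let $\Omega$ be the set of the other $N-d$ indices.

Project onto $V_T^\perp\cong\mathbb R^m$. From now on $\mathbf a_i$, $V_S$ and $\Delta_i$ refer to the projected vectors with indices in $\Omega\cup P$. They lie in the unit ball, and

$$\|\mathbf a_p\|\leqslant CN^{-\gamma}\quad(p\in P),\qquad\Delta_i(S)>N^{-\gamma-\mu}\quad(|S|\leqslant m-t). \tag{2.6}$$

*Step 2: a projection that loses little.* Let $2K\leqslant m-t$. Choose $P'\subseteq P$ with $|P'|=m-t-2K$, and let $\pi$ be the orthogonal projection onto $V_{P'}^\perp$. It has rank $2K+t$.

Let $y\in V_U$ with $U\subseteq\Omega$ and $|U|\leqslant2K$. Then $\pi y=y-\sum_{p\in P'}c_p\mathbf a_p$ is a combination of at most $m-t$ of the vectors. The second part of (2.6) gives $|c_p|\leqslant N^{\gamma+\mu}\|\pi y\|$. The first part then gives

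$$\|y\|\leqslant\|\pi y\|+\sum_{p\in P'}|c_p|\,\|\mathbf a_p\|\leqslant CN^\mu\|\pi y\|.$$

So the vectors indexed by $\Omega$ satisfy (2.2) with $D=CN^\mu$.

*Step 3: a weighted count.* For $S\subseteq\Omega$ and $K\leqslant m-t$, define

$$w(S)=\prod_{i\in S}\Delta_i(S)^{-q},\qquad W(K)=\sum_{S\subseteq\Omega,\ |S|=K}w(S).$$

By (2.6), each factor $\Delta_i(S)^{-q}$ occurring in $W(K)$ lies between $1$ and $N^\kappa$. Hence

$$W(K_0)\geqslant N^{(1-\lambda)K_0},\qquad W(K)\leqslant N^{2K}. \tag{2.7}$$

We claim that if $K\geqslant K_0$, $2K\leqslant m-t$, $\theta\geqslant1-\lambda$ and $W(K)\geqslant N^{\theta K}$, then

$$W(K')\geqslant N^{(\theta+\beta\lambda/2)K'}\qquad\text{for some } K'\in[K,2K]. \tag{2.8}$$

Choose $S,S'$ independently with probabilities $w(\cdot)/W(K)$, and apply Lemma 2.2 with $\eta=N^{-\lambda}$. For some $u\in\{0,\dots,K\}$, the family $\mathcal G$ of pairs that satisfy (2.3) and have $|S\cap S'|=u$ obeys

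$$\sum_{(S,S')\in\mathcal G}w(S)w(S')\geqslant cN^{-\lambda(K+t)}W(K)^2.$$

Let $(S,S')\in\mathcal G$. By (2.3), the factor of each of the $2(K-u)$ indices in exactly one of the sets is multiplied by at least $cN^{q(\lambda-\mu)}$ when we pass to $S\cup S'$. For $i\in S\cap S'$ we have $\Delta_i(S\cup S')\leqslant\Delta_i(S)$ and $\Delta_i(S')^{-q}\leqslant N^\kappa$. Therefore

$$w(S\cup S')\geqslant c\,w(S)w(S')\,N^{2q(K-u)(\lambda-\mu)-\kappa u}.$$

Put $K'=2K-u$. A set of size $K'$ equals $S\cup S'$ for at most $3^{2K}$ pairs. Summing over $\mathcal G$ gives

$$\begin{aligned}\log_NW(K')&\geqslant2\theta K-\lambda(K+t)+2q(K-u)(\lambda-\mu)-\kappa u-o(1)\\&=\theta K'+u\big(\theta-\kappa-2q(\lambda-\mu)\big)+K\Big(2q(\lambda-\mu)-\lambda-\frac{\lambda t}K\Big)-o(1).\end{aligned}$$

The coefficient of $u$ is nonnegative, because $\theta-\kappa\geqslant2\lambda$. The last bracket is at least

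$$2\beta\lambda-2\mu-\beta\lambda/4=5\beta\lambda/4.$$

For large $N$ the right side is thus at least $\theta K'+\beta\lambda K$. Since $K\geqslant K'/2$, this proves (2.8).

Starting from $K_0$ and $\theta=1-\lambda$, we may apply (2.8) $R$ times, by the choice of $m$. The final exponent is at least $1-\lambda+R\beta\lambda/2>2$, which contradicts (2.7). $\square$

**REMARK 2.8.** The repeated merging in Step 3 is in the spirit of Wagner's generalized birthday algorithm [15]. The exponent $2$ arises because an event of probability about $\eta^K$ shortens $2K$ distances by the factor $\eta$. Without Step 2, the guaranteed probability would be only about $\eta^{m-K}$.

## 3. Subframes of three vectors

Lemmas 2.1 and 2.3 give

$$\tau_2(N,d)\leqslant CN^{-1/(d-1)},\qquad\tau_3(N,d)\leqslant CN^{-1/(d-2)},\qquad\tau_4(N,d)\leqslant CN^{-2/(d-2)}. \tag{3.1}$$

The first order is attained by any asymptotically optimal packing of lines. We now show that the second exponent is nearly attained in high dimension.

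As in Behrend's construction [3], we use digits and spheres. A single sphere is too flat to control small triangles, so we use one sphere at each scale. We impose each sphere condition only to the precision that is needed. Behrend's construction was recently applied to a related question on codes by Yekhanin [16].

**LEMMA 3.1.** *Let $r\geqslant2$ and $m=2^J$, and let $B\geqslant64r$ be even. There is a set of at least $c_{r,m}B^{m(r-2J-7)}$ integer points in $[0,B^m)^r$ such that each of them is at distance at least $1/(128\sqrt r\,B)$ from the line through any two others.*

*Proof.* Consider the $(B/2)^{rm}$ points

$$x=\sum_{i=0}^{m-1}B^ix_i,\qquad x_i\in\{0,\dots,B/2-1\}^r.$$

For $x\neq y$, let $\nu(x,y)$ be the least $a$ such that $x_i=y_i$ for all $i\geqslant a$. Then

$$\tfrac12B^{\nu(x,y)-1}\leqslant\|x-y\|\leqslant\sqrt r\,B^{\nu(x,y)}. \tag{3.2}$$

For $1\leqslant h\leqslant m$, put

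$$x^{(h)}=\sum_{i<h}B^ix_i,\qquad f_h(x)=\|x^{(h)}\|^2<rB^{2h},$$

and let $g(h)$ be the largest power of $2$ dividing $h$. Color $x$ by the list of the values

$$\big\lfloor f_h(x)/B^{2h-2g(h)-1}\big\rfloor\quad\text{and}\quad\big\lfloor f_h(x)/B^{h-2}\big\rfloor\bmod B^{2g(h)+2}\qquad(1\leqslant h\leqslant m). \tag{3.3}$$

The two entries for a given $h$ take at most $rB^{4g(h)+3}$ values together. Also $\sum_{h\leqslant m}g(h)=m(J/2+1)$. So there are at most $r^mB^{m(2J+7)}$ colors, and a largest color class has the required size.

Take three points $x,y,z$ of this class, named so that $\|x-y\|\leqslant\|y-z\|\leqslant\|x-z\|$. Write

$$y=(1-t)x+tz+e,\qquad e\perp z-x,\qquad0\leqslant t\leqslant\tfrac12.$$

The least altitude of the triangle is $\|e\|$, so it suffices to bound $\|e\|$ from below. We may assume that $\|e\|\leqslant1/2$.

Let $a=\nu(x,y)$ and $b=\max(a,\nu(x,z))$. Choose $j$ with $2^j\leqslant a<2^{j+1}$, and let $h$ be the least multiple of $2^j$ with $h\geqslant b$. Since $2^j$ divides $m$, we have $h\leqslant m$. With $g=g(h)\geqslant2^j$,

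$$h-g\leqslant b-1,\qquad a\leqslant2g-1,\qquad h\leqslant a+b-1. \tag{3.4}$$

Moreover, $\|x-z\|\geqslant\frac12B^{b-1}$ by (3.2).

Since $h\geqslant b$, the points $x^{(h)},y^{(h)},z^{(h)}$ form a translate of $x,y,z$. Put $v=(1-t)x^{(h)}+tz^{(h)}$, so that $y^{(h)}=v+e$. Expanding $\|v\|^2$ gives

$$t(1-t)\|x-z\|^2=f_h(x)-f_h(y)+t\big(f_h(z)-f_h(x)\big)+\langle y^{(h)}+v,e\rangle. \tag{3.5}$$

The last term is at most $2\sqrt r\,B^h\|e\|$. By the first entry of (3.3) and by (3.4),

$$|f_h(z)-f_h(x)|\leqslant B^{2b-3}\leqslant\tfrac14\|x-z\|^2.$$

Next, (3.2) and (3.4) give $|f_h(x)-f_h(y)|\leqslant2rB^{a+h}\leqslant2rB^{h+2g-1}$. So the integers $\lfloor f_h(x)/B^{h-2}\rfloor$ and $\lfloor f_h(y)/B^{h-2}\rfloor$ differ by less than $B^{2g+2}$. By the second entry of (3.3) they are equal, and hence

$$|f_h(x)-f_h(y)|\leqslant B^{h-2}.$$

Substituting these bounds in (3.5), we obtain

$$\tfrac t4\|x-z\|^2\leqslant B^{h-2}+2\sqrt r\,B^h\|e\|. \tag{3.6}$$

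Finally, $t\|x-z\|\geqslant\|x-y\|-\|e\|\geqslant\frac12\|x-y\|\geqslant\frac14B^{a-1}$. The left side of (3.6) is therefore at least $B^{a+b-2}/32\geqslant B^{h-1}/32$. Since $B\geqslant64$, it follows that $\|e\|\geqslant1/(128\sqrt r\,B)$. $\square$

**THEOREM 3.2.** *For every fixed $d\geqslant20$,*

$$c_d\,N^{-1/(d-2\log_2d-11)}\leqslant\tau_3(N,d)\leqslant C_d\,N^{-1/(d-2)}.$$

*Proof.* The upper bound is in (3.1). For the lower bound, associate with a point $p_i\in[0,1]^{d-1}$ the row $\mathbf a_i=(1,p_i)/\sqrt d$.

Suppose that $p_1,p_2,p_3$ form a triangle with least altitude $H$. Let $c\in\mathbb R^3$ be a unit vector, say with $|c_1|\geqslant1/\sqrt3$, and write $\sum c_i(1,p_i)=(s,v)$. Then

$$|c_1|H\leqslant\|c_1(p_1-p_3)+c_2(p_2-p_3)\|=\|v-sp_3\|\leqslant\sqrt d\,\|(s,v)\|.$$

Hence

$$\sigma_{\min}(A_{\{1,2,3\}})\geqslant H/(\sqrt3\,d). \tag{3.7}$$

Let $r=d-1$, choose $m=2^J$ with $r\leqslant m<2r$, and put $\zeta=r-2J-7$. Then $\zeta-1>d-2\log_2d-11>0$. Scale the set of Lemma 3.1 by $B^{-m}$. By (3.7) we obtain at least $cB^{m\zeta}$ rows, any three of which have smallest singular value at least $cB^{-m-1}$.

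Take the least admissible $B$ that gives at least $N$ rows. Then $\tau_3(N,d)\geqslant cN^{-(m+1)/(m\zeta)}$. Since $\zeta\leqslant m+1$, we have $(m+1)/(m\zeta)\leqslant1/(\zeta-1)$, and the theorem follows. $\square$

## 4. On applications

### 4.1. On frames of fixed redundancy

A frame of $n+k$ vectors in $\mathbb R^n$ is related to a matrix with $k$ columns by passing to the orthogonal complement. This duality is standard; compare [11]. We include the quantitative form that we need, for $e$ erasures.

**LEMMA 4.1.** *Let $1\leqslant e\leqslant k$ and $N=n+k\geqslant8k$. Then*

$$\frac{\tau_e(N,k)}{2\sqrt N}\leqslant\tau_{N-e}(N,n)\leqslant\frac{3k\,\tau_e(\lceil N/2\rceil,k)}{\sqrt N}.$$

*Proof.* Throughout, $E$ is a set of $e$ indices and $S$ is its complement.

Let $G$ attain $\sigma=\tau_e(N,k)\in(0,1]$, and let $A$ have $n$ orthonormal columns in $\ker G^T$. Its rows have norm at most $1$. For $y=Ax$ we have $G_E^Ty_E=-G_S^Ty_S$, so $\sigma\|y_E\|\leqslant\sqrt N\|y_S\|$. Hence $\|x\|=\|y\|\leqslant(2\sqrt N/\sigma)\|A_Sx\|$, which is the lower bound.

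Conversely, let $A$ have rows of norm at most $1$. We may assume that it has rank $n$. Let the columns of $G$ be an orthonormal basis of $\ker A^T$. The squared norms of the rows of $G$ sum to $k$, so at least half of them are at most $2k/N$. Among these rows we find a set $E$ and a unit vector $c$ supported on $E$ with

$$\|G^Tc\|\leqslant\xi:=\sqrt{2k/N}\;\tau_e(\lceil N/2\rceil,k)\leqslant\tfrac12.$$

The vector $c-GG^Tc$ equals $Ax$ for some $x$, and it is within $\xi$ of $c$. Thus $\|A_Sx\|\leqslant\xi$, while $\frac12\leqslant\|A_Ex\|\leqslant\sqrt e\,\|x\|$. So $\sigma_{\min}(A_S)\leqslant2\sqrt e\,\xi$. $\square$

With $e=k$, Theorems 2.5 and 2.7 improve the exponent $3/2$ that comes from the case $k=2$.

**COROLLARY 4.2.** *For every fixed $k\geqslant4$,*

$$\tau_n(n+k,n)\leqslant C_k\,n^{-1/2-\alpha_k}(\log n)^{1/3},\qquad \tfrac12+\alpha_k\geqslant\tfrac{29}{18}.$$

*For every $\varepsilon\in(0,1)$ and every fixed $k\geqslant d_0(\varepsilon,0)$, one has $\tau_n(n+k,n)\leqslant Cn^{-5/2+\varepsilon}$.*

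**REMARK 4.3.** By [4, Theorem 1.1], there are $N$ points in the unit square such that every strip containing three of them has width at least $N^{-3/2-o(1)}$. With (3.7) and Lemma 4.1, that result gives $\tau_n(n+3,n)\geqslant n^{-2-o(1)}$. So the exponent $k-1/2$ conjectured in [1] is too large for $k=3$.

### 4.2. On robustness against three erasures

Let $k\geqslant20$ be fixed. By Lemma 4.1, the best worst-case smallest singular value of a frame of $n+k$ vectors after two erasures has order $n^{-1/2-1/(k-1)}$. After three erasures, Theorem 3.2 gives

$$c_k\,n^{-\frac12-\frac1{k-2\log_2k-11}}\leqslant\tau_{n+k-3}(n+k,n)\leqslant C_k\,n^{-\frac12-\frac1{k-2}}.$$

Thus, as $k\to\infty$, the excess of the exponent over $1/2$ is asymptotic to $1/k$ for both two and three erasures. By (3.1) it is at least $2/(k-2)$ for four.

### 4.3. On slabs containing many points

A slab is the region between two parallel affine hyperplanes.

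**COROLLARY 4.4.** *For fixed $r\geqslant3$, any $N$ points in $[0,1]^r$ include $r+1$ in a slab of width $O(N^{-\alpha_{r+1}}(\log N)^{1/3})$. If $r+1\geqslant d_0(\varepsilon,j)$, they include $r+1+j$ in a slab of width $O(N^{-2+\varepsilon})$.*

*Proof.* Let $d=r+1$ and use the rows $(1,p_i)/\sqrt d$. Suppose that $|S|\geqslant d$ and $\sigma_{\min}(A_S)\leqslant\delta$. Then some unit vector $(v_0,v)$ satisfies $|v_0+\langle v,p_i\rangle|\leqslant\sqrt d\,\delta$ for all $i\in S$. This implies $|v_0|\leqslant\sqrt d\,(\delta+\|v\|)$, so $\|v\|\geqslant c_d$ when $\delta$ is small. The points therefore lie in a slab of width $O(\delta)$. Now apply Theorems 2.5 and 2.7. $\square$

The proof of Lemma 2.4 compares two disjoint pairs of vectors, so it does not apply to three points in the plane.
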